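\documentclass[final,leqno]{siamltex}

\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{Optimal conditioning of collocation matrices of normalized nonnegative polynomial bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the normalized totally positive bases of the polynomials of degree at most $n$ on a compact interval, the Bernstein basis has the collocation matrices with the largest minimal eigenvalue and singular value and the least $\infty$-norm condition number. Even so, these matrices are exponentially ill conditioned. Here the bases are only required to be normalized and nonnegative, and both the basis and the $n+1$ nodes are free. It is proved that the minimal singular value, and so the modulus of every eigenvalue, can be kept above a positive absolute constant. The least spectral condition number has exact order $\sqrt{\log n}$, and the least $\infty$-norm condition number is $(2/\pi)\log n+O(\sqrt{\log n})$. The three optimal rates are attained at the Chebyshev extrema, by three different bases.
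\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{NORMALIZED NONNEGATIVE POLYNOMIAL BASES}{OPTIMAL CONDITIONING OF COLLOCATION MATRICES}

\section{Introduction}\label{sec:intro}

Nonnegative functions that add up to one are the usual building blocks of curves in computer aided geometric design, because they keep a curve inside the convex hull of its control points. Let $\Pn$ be the space of real polynomials of degree at most $n$ on $[-1,1]$; any other compact interval reduces to this one by an affine change of variable. We say that a basis $(u_0,\ldots,u_n)$ of $\Pn$ is {\it normalized nonnegative} (NN) if
\[
u_j(t)\ge0\quad(j=0,\ldots,n),\qquad \sum_{j=0}^nu_j(t)=1,\qquad t\in[-1,1].
\]
Its {\it collocation matrix} at distinct nodes $t_0,\ldots,t_n\in[-1,1]$ is
\begin{equation}\label{eq:col}
A=(u_j(t_i))_{0\le i,j\le n}.
\end{equation}
This is a nonsingular stochastic matrix, and it has to be inverted in order to interpolate in the basis. An NN basis is {\it normalized totally positive} (NTP) if all minors of \eqref{eq:col} are nonnegative for all increasing sequences of nodes. The main example is the Bernstein basis
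\begin{equation}\label{eq:ber}
b_j^n(t)=2^{-n}\binom nj(1+t)^j(1-t)^{n-j},\qquad j=0,\ldots,n,
\end{equation}
which is the normalized B-basis of $\Pn$ (see \cite{cp}).

Delgado and Pe\~na \cite{dp} proved that, at any given nodes, the normalized B-basis of a space maximizes the minimal eigenvalue and the minimal singular value $\sigma_{\min}$ of the collocation matrix among all NTP bases of the space, and minimizes the condition number $\kappa_\infty$. This extended \cite{dp2}, and it was later carried over to tensor products in \cite{dop}. They also found that the analogous statement for the spectral condition number $\kappa_2$ is false. For $\Pn$, their theorem implies that all NTP bases are exponentially ill conditioned (see Section \ref{sec:ex}). It is therefore natural to ask how far these optimal values can be improved if total positivity is dropped and the convex hull property is kept.

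Several known results suggest that nonnegativity is already a serious restriction. Farouki and Goodman \cite{fg} showed that no nonnegative basis is systematically more stable than the Bernstein basis for the evaluation of polynomials. Farkas and R\'ev\'esz \cite{fr} showed that a subspace of $\Pn$ whose nonnegative elements are exactly the nonnegative combinations of a basis has dimension at most $\lfloor(n+3)/2\rfloor$. The space $L^2(0,1)$ has no Riesz basis of nonnegative functions (see \cite{nv,ps}), although it has a Schauder basis of such functions \cite{fpt}. The standard well conditioned bases of $\Pn$, such as the orthogonal bases or the Lagrange bases at Chebyshev points (cf. \cite{fo}), change sign. We are not aware of an earlier determination of the best conditioning of NN bases as $n$ grows.

In this paper, we determine it for the three quantities of \cite{dp} and for $\kappa_2$. Let $|\lambda|_{\min}$ denote the least modulus of an eigenvalue, and let $\asymp$ mean equality up to positive absolute factors. Taking the extrema over all NN bases of $\Pn$ and all nodes, we prove for $n\ge2$ that
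\begin{gather*}
\sup\sigma_{\min}(A)\asymp\sup|\lambda|_{\min}(A)\asymp1,\qquad
\inf\kappa_2(A)\asymp\sqrt{\log n},\\
\inf\kappa_\infty(A)=\frac2\pi\log n+O(\sqrt{\log n}).
\end{gather*}
So the exponential decay of $\sigma_{\min}$ disappears completely, but no choice of NN bases and nodes keeps $\kappa_2$ bounded. The lower bound for $\kappa_\infty$ follows at once from the bound of Erd\H{o}s \cite{er} for Lebesgue constants, and our contribution there is a basis that attains its leading term. Each of the three rates is attained by its own basis. We do not claim that a single basis attains all of them.

Section \ref{sec:aux} recalls some classical results and builds the polynomials used in the constructions. In Section \ref{sec:main}, we prove the lower bound for $\kappa_2$ and construct the three bases. Section \ref{sec:ex} compares them with the NTP bases and poses some questions.

\section{Notation and auxiliary results}\label{sec:aux}

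We always assume that $n\ge2$. The letters $c$ and $C$ denote positive absolute constants, which may change from one formula to the next. Inequalities between matrices are entrywise, $\one$ is a vector of ones, and a matrix is {\it stochastic} if it is nonnegative and its row sums are equal to $1$. We write $\kappa_p(X)=\|X\|_p\|X^{-1}\|_p$, and we shall often use that $\|X\|_2^2\le\|X\|_1\|X\|_\infty$. A nonsingular stochastic matrix $A$ satisfies
\begin{equation}\label{eq:stoch}
\sigma_{\min}(A)\le|\lambda|_{\min}(A)\le1\le\sigma_{\max}(A),\qquad\kappa_\infty(A)=\|A^{-1}\|_\infty.
\end{equation}
The singular values and the condition numbers of \eqref{eq:col} do not depend on the order of the nodes or of the basis functions.

Let $\tau$ be the normalized arc length on the unit circle $\T$, and let $\Pi_k$ be the space of complex polynomials of degree at most $k$. For a function $f$ on the unit disc we put $f_r(\zeta)=f(r\zeta)$, $\zeta\in\T$. The geometric mean $\G(f)=\exp\int\log f\,d\tau$ of a nonnegative function on $\T$ is multiplicative, and $\G(f)\le\int f\,d\tau$. If $f$ is analytic on the closed disc, then $\G(|f|)\ge|f(0)|$ by Jensen's formula, with equality if $f$ has no zeros in the open disc.

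The next theorem gathers four classical results. Parts (i) and (ii) are the Fej\'er--Riesz theorem and the Bernstein--Szeg\H{o} formula (see Chapter 1 of \cite{si}). Part (iii) is Carleman's inequality (see \cite{ca,vu}), and part (iv) is due to Erd\H{o}s \cite{er}.

\begin{theorem}\label{thm:class}
\begin{itemize}
\item[(i)] A nonzero nonnegative trigonometric polynomial of degree at most $k$ is equal on $\T$ to $|q|^2$ for some $q\in\Pi_k$ without zeros in the open unit disc.
\item[(ii)] Let $\omega$ be a finite positive measure on $\T$ with at least $k+1$ points in its support, and let $\varphi_k$ be its orthonormal polynomial of degree $k$. Then $\varphi_k$ has no zeros on $\T$,
\[
\int|q|^2|\varphi_k|^{-2}\,d\tau=\int|q|^2\,d\omega\qquad\text{for all }q\in\Pi_k,
\]
and $1/\G(|\varphi_k|^2)=\min\{\int|q|^2\,d\omega:\ q\in\Pi_k,\ q(0)=1\}$.
\item[(iii)] If $f$ is analytic on the closed unit disc, then
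\[
\int_0^1\!\!\int|f_r|^4\,d\tau\,2r\,dr\le\Big(\int|f|^2\,d\tau\Big)^2.
\]
\item[(iv)] The Lebesgue constant of polynomial interpolation at any $n+1$ distinct nodes of $[-1,1]$ is at least $(2/\pi)\log n-C$.
\end{itemize}
\end{theorem}

All our constructions use the {\it Chebyshev extrema} $\cos\theta_i$, $0\le i\le n$, where $\theta_i=i\pi/n$. In these constructions we substitute $t=\cos\theta$ and regard the elements of $\Pn$ as even trigonometric polynomials in $\theta\in[0,\pi]$. We put $\varepsilon_0=\varepsilon_n=1/2$, and $\varepsilon_i=1$ for $0<i<n$. The discrete orthogonality of the cosines with the weights $\varepsilon_i$ gives
\begin{equation}\label{eq:disc}
\frac n\pi\int_0^\pi p^2\,d\theta\le\sum_{i=0}^np(\theta_i)^2\le\frac{4n}\pi\int_0^\pi p^2\,d\theta,\qquad p\in\Pn.
\end{equation}
We shall need the Fej\'er kernels and the modified Dirichlet kernel,
\begin{align*}
F_M(\theta)&=\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)e^{\ii k\theta}=\frac{\sin^2(M\theta/2)}{M\sin^2(\theta/2)},\\
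D(\theta)&=1+2\sum_{k=1}^{n-1}\cos k\theta+\cos n\theta=\sin n\theta\,\cot(\theta/2).
\end{align*}

Given a real sequence $s=(s_0,\ldots,s_n)$, let $Z(s)$ be the circulant matrix of order $2n$ with eigenvalue $s_{|k|}$ on the vector $(e^{\ii k\theta_j})_{j\bmod 2n}$, for $-n<k\le n$. The following lemma is a form of the classical convexity criterion of Young and P\'olya.

\begin{lemma}\label{lem:convex}
If $s$ is nonnegative and convex, then $\|Z(s)\|_\infty\le s_0+s_n$.
\end{lemma}
\begin{proof}
If $s_k=(1-k/M)_+$ with $1\le M\le n$, then $Z(s)$ has the entries $F_M(\theta_i-\theta_j)/(2n)$ and is stochastic. If $s=\one$, then $Z(s)=\Id$. A nonnegative, nonincreasing and convex sequence $s$ is a nonnegative combination of these sequences, and so $\|Z(s)\|_\infty=s_0$. Reversing a sequence multiplies the $(i,j)$ entry of $Z(s)$ by $(-1)^{i-j}$. Hence $\|Z(s)\|_\infty=s_n$ in the nondecreasing case. In general, if $s$ attains its minimum at $k_0$, we apply these two cases to the terms of $s_k=s_{\min(k,k_0)}+(s_{\max(k,k_0)}-s_{k_0})$.
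\end{proof}

In the rest of this section we assume that $n\ge7$, and we put $m=\lceil n/2\rceil$. The polynomials
\[
f_i(\theta)=\frac{\varepsilon_{2i}}n\big(F_n(\theta-\theta_{2i})+F_n(\theta+\theta_{2i})\big),\qquad0\le i\le\lfloor n/2\rfloor,
\]
are nonnegative, add up to $1$ and satisfy $f_i(\theta_{2j})=\delta_{ij}$. Moreover, $f_i(\theta)\ge4/\pi^2$ when $|\theta-\theta_{2i}|\le\pi/n$. We define $g_i=f_i$ for $0\le i<m$, except that for even $n$ we take $g_{m-1}=f_{m-1}+f_m/2$ and add the function $g_*=f_m/2$. For odd $n$, all terms with the index $*$ are to be omitted. The intervals
\[
X_i=[\theta_{2i-1},\theta_{2i+1}]\cap[0,\pi]\quad(0\le i<m-1),\qquad X_{m-1}=[\theta_{2m-3},\pi]
\]
cover $[0,\pi]$, and we have
\begin{equation}\label{eq:g}
g_*+\sum_{i=0}^{m-1}g_i=1,\qquad g_i\ge1/5\ \text{ on }X_i.
\end{equation}

We complete these functions with
\[
\ell_i(\theta)=\frac1{2n}\big(D(\theta-\theta_{2i+1})+D(\theta+\theta_{2i+1})\big),\qquad0\le i<m.
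\]
The polynomial $\ell_i$ vanishes at all the nodes except $\theta_{2i+1}$, where its value is $1$ (or $2$ if $2i+1=n$). If the nodes of even index are listed first, the collocation matrix of $(g_0,\ldots,g_{m-1},g_*,\ell_0,\ldots,\ell_{m-1})$ is block lower triangular. Its two diagonal blocks and their inverses have spectral norms at most $C$. Its off-diagonal block is nonnegative, with row sums $1$ and column sums at most $3$, because the mean of $F_n$ over $n$ equispaced points of a period is $1$. Therefore these $n+1$ functions form a basis of $\Pn$, and
\begin{equation}\label{eq:riesz}
\sum_{i=0}^np(\theta_i)^2\asymp x_*^2+\|x\|_2^2+\|y\|_2^2\quad\text{for}\quad p=x_*g_*+\sum_{i=0}^{m-1}(x_ig_i+y_i\ell_i).
\end{equation}

Now we replace the $\ell_i$ by combinations of Haar type, which decay faster. Let $L\ge1$ be given by $4^L\le m<4^{L+1}$. For $0\le l<L$, let $\D_l$ be the partition of $\{0,\ldots,m-1\}$ into consecutive blocks of $4^l$ elements, with the remainder added to the last block. Let $\D_L$ have the whole set as its only block. A block $J\in\D_l$ satisfies $4^l\le|J|<4^{l+1}$, and $\min J$ is a multiple of $4^l$. Each block of $\D_{l+1}$ is the union of between $4$ and $15$ blocks of $\D_l$, which we call its {\it children}. For $l<L$, let $\D_l'$ consist of the blocks of $\D_l$ that are not first children. Put $\D_L'=\D_L$ and $\D'=\bigcup_l\D_l'$. The map $J\mapsto\min J$ is a bijection from $\D'$ onto $\{0,\ldots,m-1\}$.

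If $I\in\D_{l+1}$ has $s$ children, the vectors of $\mathbb R^m$ that vanish outside $I$, are constant on each child and have sum zero form a space of dimension $s-1$. We choose an orthonormal basis $(h_J)$ of this space, indexed by the children $J\in\D_l'$ of $I$. For $J\in\D_L'$ we take $h_J=m^{-1/2}\one$. Then $(h_J)_{J\in\D'}$ is an orthonormal basis of $\mathbb R^m$. We define
\[
\psi_J=\sum_{i=0}^{m-1}h_J(i)\,\ell_i,\qquad e_{kJ}=\max_{X_k}|\psi_J|\qquad(J\in\D',\ 0\le k<m).
\]
The next lemma measures the localization of these polynomials.

\begin{lemma}\label{lem:haar}
Let $J\in\D_l'$. Then:
\begin{itemize}
\item[(i)] $\sum_ke_{kJ}^2\le C$.
\item[(ii)] $e_{kJ}\le C\,8^l\,|k-\min J|^{-2}$ if $|k-\min J|\ge4^{l+3}$.
\item[(iii)] $e_{kJ}\le C\,(l+1)\,2^{-l}\,(1+4^{-l}|k-\min J|)^{-2}$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $X_k$ has length at least $\pi/n$, we have
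\[
e_{kJ}^2\le\frac n\pi\int_{X_k}\psi_J^2\,d\theta+2\int_{X_k}|\psi_J\psi_J'|\,d\theta .
\]
We add these inequalities and use that $\|\psi_J'\|_{L^2}\le n\|\psi_J\|_{L^2}$. This gives $\sum_ke_{kJ}^2\le3n\int_0^\pi\psi_J^2\,d\theta$, which is at most $C$ by \eqref{eq:disc}.

(ii) The entries of $h_J$ have modulus at most $2^{-l}$. They vanish outside an interval $I\supset J$ with fewer than $4^{l+2}$ elements. For $\theta\in X_k$ and $x\in[0,\pi]$ we have
\begin{equation}\label{eq:dist}
\Big|\sin\frac{\theta\pm x}2\Big|\ge\frac{|\theta-x|}\pi,\qquad|\theta-\theta_{2i+1}|\ge\frac{2\pi}n(|k-i|-1).
\end{equation}
We can also write
\[
\ell_i(\theta)=-\frac{\sin n\theta}{2n}\,\Gamma(\theta_{2i+1}),\qquad\Gamma(x)=\cot\frac{\theta-x}2+\cot\frac{\theta+x}2,
\]
and $|\Gamma'(x)|\le\pi^2|\theta-x|^{-2}$ by \eqref{eq:dist}. Suppose that $d=|k-\min J|\ge4^{l+3}$. Then $l<L$, and so $h_J$ has sum zero. For $i\in I$ we have $|k-i|-1\ge d/2$, and the mean value theorem gives $|\ell_i-\ell_{\min J}|\le C4^ld^{-2}$ on $X_k$. Since $\psi_J=\sum_{i\in I}h_J(i)(\ell_i-\ell_{\min J})$ and $\|h_J\|_1\le16\cdot2^l$, (ii) follows.

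(iii) From $|D|\le2n$ and \eqref{eq:dist} we get $|\ell_i|\le C/(1+|k-i|)$ on $X_k$. Summing over $i\in I$, we obtain $e_{kJ}\le C(l+1)2^{-l}$. Together with (ii), this proves (iii).
\end{proof}

The following lemma reduces the construction of an NN basis to that of a stochastic matrix. It expresses each $\psi_J$ as a difference of two nonnegative functions, a device that Johnson and Schechtman \cite{js} applied to the Haar system in $L^1$.

\begin{lemma}\label{lem:double}
Let $0<\alpha\le1$, and let $T=(T_{kJ})$ be a nonsingular stochastic matrix with rows indexed by $0\le k<m$ and columns indexed by $J\in\D'$. Assume that
\begin{equation}\label{eq:dom}
w_J:=\sum_{k=0}^{m-1}T_{kJ}\,g_k\ge\alpha|\psi_J|\quad\text{on }[0,\pi]\text{ for all }J\in\D'.
\end{equation}
Then $g_*$ and the functions $u_J^\pm=(w_J\pm\alpha\psi_J)/2$ form an NN basis of $\Pn$. Its collocation matrix $A$ at the Chebyshev extrema satisfies
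\[
\|A\|_2\le C\|T\|_2,\qquad\|A^{-1}\|_2\le C\max\{\|T^{-1}\|_2,\,1/\alpha\}.
\]
\end{lemma}
\begin{proof}
These $n+1$ functions are nonnegative by \eqref{eq:dom}, and they add up to $1$ by \eqref{eq:g}, because $T$ is stochastic. The polynomial $x_*g_*+\sum_J(d_J^+u_J^++d_J^-u_J^-)$ has the form in \eqref{eq:riesz} with
\[
x=\tfrac12T(d^++d^-),\qquad\|y\|_2=\tfrac\alpha2\|d^+-d^-\|_2 .
\]
So the linear independence and both estimates follow from \eqref{eq:riesz}, the parallelogram law and $\|T\|_2\ge1$.
\end{proof}

Finally, we need small stochastic matrices whose first column is large and whose inverse has a short first row.

\begin{lemma}\label{lem:small}
For each $s\ge4$ there is a nonsingular stochastic $s\times s$ matrix $S$ such that all the entries of its first column are at least $3/4$ and the first row of $S^{-1}$ has Euclidean norm at most $3/4$.
\end{lemma}
\begin{proof}
Let $a=(2,\ldots,2,-1)^T/(2s-3)$. Then $a^T\one=1$ and $\|a\|_2^2=(4s-3)/(2s-3)^2\le13/25<9/16$. Denote the coordinate vectors by $\mathbf e_i$. As the last $s-1$ columns of $S$ we take $(\mathbf e_i+2\mathbf e_s)/(8s)$, $1\le i<s$. They are linearly independent and orthogonal to $a$, and the entries of their sum are less than $1/4$. As the first column we take $\one$ minus this sum. Then $a^TS=\mathbf e_1^T$, so that $S$ is nonsingular and $a^T$ is the first row of $S^{-1}$.
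\end{proof}

\section{Main results}\label{sec:main}

We begin with the lower bound for $\kappa_2$. Let $A$ be the collocation matrix of an arbitrary NN basis $(u_0,\ldots,u_n)$ of $\Pn$ at arbitrary distinct nodes $t_i=\cos\vartheta_i$. Until the end of the proof of Theorem \ref{thm:lower}, the $u_j$ are regarded as algebraic polynomials. We write $N=n+1$ and $\kappa=\kappa_2(A)=\sigma_{\max}/\sigma_{\min}$, so that $\sigma_{\min}\ge1/\kappa$ by \eqref{eq:stoch}. We define
\[
\nu=\frac1{2N}\sum_{i=0}^n\big(\delta_{e^{\ii\vartheta_i}}+\delta_{e^{-\ii\vartheta_i}}\big),\qquad
U(z)=\sum_{j=0}^n\Big|z^nu_j\Big(\frac{z+z^{-1}}2\Big)\Big|^2 ,
\]
and we denote the norm of $L^2(\nu)$ by $\|\cdot\|_\nu$. Since the basis is NN, $U(z)>0$ for $z\ne0$ and $U\le1$ on $\T$.

The proof compares two estimates for $U$. The first one shows that $U$ is large near the unit circle unless $\sigma_{\min}$ is small.

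\begin{lemma}\label{lem:large}
\begin{itemize}
\item[(i)] For all $h\in\Pi_n$, $\int|1-z^2|^2|h|^2\,d\tau\le48\kappa^2\|h\|_\nu^2$.
\item[(ii)] If $2\le l\le n$, $h\in\Pi_{2n-l}$, $h(0)=1$ and $1/2\le r<1-1/l$, then
\[
\G(U_r)\,\|h\|_\nu^2\ge\frac{\sigma_{\min}^2}{512\,N(1-r)}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
A polynomial $R\in\Pi_{2n}$ with $R(z)=z^{2n}R(1/z)$ can be written as $R(z)=z^n\sum_jd_ju_j((z+z^{-1})/2)$ with $d\in\mathbb C^N$, and then $\|Ad\|_2^2=N\|R\|_\nu^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pal}
\sigma_{\min}^2|R(z)|^2\le N\,U(z)\,\|R\|_\nu^2 .
\end{equation}
Given $P\in\Pi_{2n-2}$, let $\widetilde P(z)=z^{2n-2}P(1/z)$. The symmetry of $\nu$ gives $\|\widetilde P\|_\nu=\|P\|_\nu$. We can apply \eqref{eq:pal} to $R_1=z(P+\widetilde P)$ and $R_2=(1-z^2)(P-\widetilde P)$, whose norms are at most $2\|P\|_\nu$ and $4\|P\|_\nu$. Since $2z(1-z^2)P=(1-z^2)R_1+zR_2$, we obtain
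\[
\sigma_{\min}^2|z(1-z^2)P(z)|^2\le16N\,U(z)\,\|P\|_\nu^2,\qquad|z|\le1 .
\]
Now let $k\ge1$, $h\in\Pi_{2n-1-k}$, $0<r\le1$ and $\zeta\in\T$. We take $z=r\zeta$ and $P(w)=h(w)\sum_{j=0}^{k-1}(\bar\zeta w)^j$. The mean of $\|P\|_\nu^2$ with respect to $\zeta$ is $k\|h\|_\nu^2$. Dividing by $U(r\zeta)$ and integrating, we get
\begin{equation}\label{eq:mean}
\sigma_{\min}^2\Big(\sum_{j=1}^kr^j\Big)^2\int\frac{|1-r^2\zeta^2|^2|h(r\zeta)|^2}{U(r\zeta)}\,d\tau(\zeta)\le16Nk\,\|h\|_\nu^2 .
\end{equation}

For (i), take $r=1$ and $k=n-1$, and use that $U\le1$ on $\T$, $N\le3k$ and $\sigma_{\min}\ge1/\kappa$.

For (ii), take $k=\lfloor1/(1-r)\rfloor\le l-1$. Then $k\ge1/(2(1-r))$ and $r^k\ge1/4$, so that the sum in \eqref{eq:mean} is at least $k/4$. The integral is at least the geometric mean of its integrand, and this is at least $1/\G(U_r)$ because $h(0)=1$.
\end{proof}

Nothing is assumed about the distribution of the nodes, and so the second estimate needs a weight adapted to them. For $0\le k\le n$, let
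\begin{equation}\label{eq:beta}
\beta_k=\min\Big\{\Big(\int|q|^4\,d\nu\Big)^{1/2}:\ q\in\Pi_{n-k},\ q(0)=1\Big\},
\end{equation}
and let $q_k$ be a minimizer. Lemma \ref{lem:large} (i) gives $1\le\int|(1-z^2)q_0|^2\,d\tau\le48\kappa^2\beta_0$. Therefore
\begin{equation}\label{eq:betas}
\frac1{48\kappa^2}\le\beta_0\le\beta_1\le\cdots\le\beta_n=1 .
\end{equation}
The next lemma uses the nonnegativity of the basis to bound a weighted integral of $U$ by means of $\sigma_{\max}$.

\begin{lemma}\label{lem:weight}
For $1\le k\le n$ there is a function $W$, analytic on the closed unit disc, such that $|W(0)|^2\ge\beta_k/294$ and
\[
\int_{r_0}^1\!\int|W_r|^4\,U_r\,d\tau\,2r\,dr\le\frac{96\,\sigma_{\max}^2}N,\qquad\text{where }r_0=1-\frac1{k\kappa^4}.
\]
\end{lemma}
\begin{proof}
Let $v=1+|q_k|^2/\beta_k$ and $d\omega=v\,d\nu$. Then $\omega\ge\nu$ and $\omega(\T)\le\|v\|_\nu\le2$. Let $\varphi_0,\ldots,\varphi_n$ be the orthonormal polynomials of $\omega$. If $q\in\Pi_{n-k}$ and $q(0)=1$, the minimality of $q_k$ gives $\mathrm{Re}\int|q_k|^2\,\overline{q_k}\,(q-q_k)\,d\nu=0$. Hence $\int|q|^2|q_k|^2\,d\nu\ge\beta_k^2$, and so $\int|q|^2\,d\omega\ge\beta_k$. By Theorem \ref{thm:class} (ii),
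\begin{equation}\label{eq:two}
\G(|\varphi_{n-k}|^2)\le1/\beta_k,\qquad\G(1+|\varphi_{n-k}|^{-2})\le1+\omega(\T)\le3 .
\end{equation}
On $\T$ we define
\[
Y=\kappa^{-2}\Big(|\varphi_n|^2+\frac1k\sum_{l=n-k+1}^n|\varphi_l|^2\Big).
\]
Since $\G(|1-z^2|)=1$ and $\|\varphi_l\|_\nu\le1$, Lemma \ref{lem:large} (i) implies that
\begin{equation}\label{eq:three}
\G(1+Y)\le\int|1-z^2|^2(1+Y)\,d\tau\le98 .
\end{equation}
By Theorem \ref{thm:class} (i), there is a polynomial $1/W$ without zeros in the closed disc such that, on $\T$,
\[
|W|^{-2}=|\varphi_{n-k}|^2+Y\le|\varphi_{n-k}|^2\,(1+|\varphi_{n-k}|^{-2})\,(1+Y).
\]
Taking geometric means and using \eqref{eq:two} and \eqref{eq:three}, we get $|W(0)|^{-2}\le294/\beta_k$.

Now fix $j$ and write $u_j(\mathrm{Re}\,z)=|q(z)|^2$ on $\T$, where $q\in\Pi_n$ has no zeros in the open disc. With $q^*(z)=z^n\overline{q(1/\bar z)}$, the quotient $q^*/q$ is a finite Blaschke product, and so
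\begin{equation}\label{eq:outer}
\Big|z^nu_j\Big(\frac{z+z^{-1}}2\Big)\Big|=|q(z)q^*(z)|\le|q(z)|^2,\qquad|z|\le1 .
\end{equation}
Put $a_j=\int|q|^2\,d\omega$. We split $q=p_1+p_2$, with $p_1\in\Pi_{n-k}$ and $p_2$ in the span of $\varphi_{n-k+1},\ldots,\varphi_n$. Both terms have squared norm at most $a_j$ in $L^2(\omega)$. The definition of $W$, Theorem \ref{thm:class} (ii) and the Cauchy--Schwarz inequality give
\[
\int|p_1W|^2\,d\tau\le a_j,\qquad\int|p_2W|^2\,d\tau\le\kappa^2a_j,\qquad\max_\T|p_2W|^2\le k\kappa^2a_j .
\]
By the last two bounds, the mean of $|p_2W|^4$ is at most $k\kappa^4a_j^2$ on $\T$, and hence on every smaller concentric circle. We use this for $p_2W$ and Theorem \ref{thm:class} (iii) for $p_1W$, and we obtain
\begin{equation}\label{eq:each}
\int_{r_0}^1\!\int|(qW)_r|^4\,d\tau\,2r\,dr\le8\big(a_j^2+2(1-r_0)k\kappa^4a_j^2\big)=24a_j^2 .
\end{equation}
Finally, let $v_i$ be the average of $v(e^{\ii\vartheta_i})$ and $v(e^{-\ii\vartheta_i})$. Then $a_j=N^{-1}\sum_iv_iu_j(t_i)$ and $\sum_iv_i^2\le4N$, so that $\sum_ja_j^2\le4\sigma_{\max}^2/N$. The lemma follows from \eqref{eq:outer} by summing \eqref{eq:each} over $j$.
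\end{proof}

The two lemmas lead to a lower bound that holds for all NN bases and all nodes.

\begin{theorem}\label{thm:lower}
The collocation matrix $A$ of any NN basis of $\Pn$ at any $n+1$ distinct nodes of $[-1,1]$ satisfies $\kappa_2(A)\ge c\sqrt{\log n}$.
\end{theorem}
\begin{proof}
Let $2\le k\le l\le n$, and let $W$ and $r_0\ge1/2$ be given by Lemma \ref{lem:weight}. The polynomial $h=q_0q_l\in\Pi_{2n-l}$ satisfies $h(0)=1$ and $\|h\|_\nu^2\le\beta_0\beta_l$. For $r_0<r<1-1/l$, Lemma \ref{lem:large} (ii) gives
\[
\int|W_r|^4U_r\,d\tau\ge|W(0)|^4\,\G(U_r)\ge c\,\frac{\beta_k^2}{\beta_0\beta_l}\,\frac{\sigma_{\min}^2}{N(1-r)} .
\]
We integrate with respect to $r$ and compare with Lemma \ref{lem:weight}. It follows that, for an absolute constant $0<c_0<1$,
\begin{equation}\label{eq:key}
\kappa^2\ge c_0\,\frac{\beta_k^2}{\beta_0\beta_l}\,\log\frac l{k\kappa^4}.
\end{equation}
If the range of $r$ is empty, the logarithm is not positive and \eqref{eq:key} is trivial.

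Suppose that $\kappa^2\le(c_0/32)\log n$. We show that \eqref{eq:key} then forces the $\beta_k$ to grow faster than \eqref{eq:betas} allows. For $i\ge1$, let $k_i=\lceil n^{1-2^{-i}}\rceil$ and $\rho_i=\beta_{k_i}/\beta_0$, so that $1\le\rho_i\le48\kappa^2$. Let $s$ be the largest integer with $2^s\le\sqrt{\log n}$. If $n$ exceeds a suitable absolute constant, then $s\ge1$ and
\[
\log\frac{k_{i+1}}{k_i\kappa^4}\ge2^{-i-1}\log n-\log(2\log^2n)\ge2^{-i-2}\log n,\qquad1\le i\le s .
\]
So \eqref{eq:key} gives $\rho_{i+1}\ge2^{3-i}\rho_i^2$ for these $i$. The numbers $x_i=2^{2-i}\rho_i$ therefore satisfy $x_1\ge2$ and $x_{i+1}\ge x_i^2$, and we deduce that
\[
2^{\sqrt{\log n}/2}\le2^{2^s}\le x_{s+1}\le48\kappa^2\le2\log n .
\]
This is false for large $n$. Hence $\kappa^2>(c_0/32)\log n$ for all $n$ above an absolute constant. The remaining values of $n$ are covered by $\kappa\ge1$.
\end{proof}

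We turn to the constructions. The first one shows that the order in Theorem \ref{thm:lower} cannot be improved.

\begin{theorem}\label{thm:k2}
For each $n\ge2$ there is an NN basis of $\Pn$ whose collocation matrix $A$ at the Chebyshev extrema satisfies $\kappa_2(A)\le C\sqrt{\log n}$.
\end{theorem}
\begin{proof}
For $n\le6$ we can take the Bernstein basis, so let $n\ge7$. Let $E=(5e_{kJ})$, with the column $J\in\D'$ placed in the position $\min J$. Let $E_l$ be the submatrix formed by the columns $J\in\D_l'$. For these $J$, the numbers $\min J$ are distinct multiples of $4^l$. So Lemma \ref{lem:haar} (iii) gives $\|E_l\|_\infty\le C(l+1)2^{-l}$, and $\Delta=\mathrm{diag}(E\one)$ satisfies $\|\Delta\|_2\le C$.

We split $E_l$ into two parts, according to whether $|k-\min J|<4^{l+3}$ or not. The first part has at most $128$ nonzero entries in each row, and its columns have Euclidean norm at most $C$ by Lemma \ref{lem:haar} (i). The second part has row sums at most $C2^{-l}$ and column sums at most $C2^l$, by Lemma \ref{lem:haar} (ii). Hence both parts have spectral norm at most $C$. Since $EE^T=\sum_lE_lE_l^T$, we get $\|E\|_2\le C\sqrt{L+1}$.

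We can therefore choose $\alpha=c/\sqrt{L+1}\le1$ with $\alpha(\|E\|_2+\|\Delta\|_2)\le1/2$. The matrix
\[
T=\Id-\alpha\Delta+\alpha E
\]
is stochastic, its singular values lie in $[1/2,3/2]$, and $T\ge\alpha E$. By \eqref{eq:g}, on each $X_k$ we have $w_J\ge5\alpha e_{kJ}g_k\ge\alpha|\psi_J|$. Lemma \ref{lem:double} now provides an NN basis with $\kappa_2(A)\le C/\alpha\le C\sqrt{\log n}$.
\end{proof}

The second construction keeps $\alpha$ independent of $n$. By Theorem \ref{thm:lower}, the maximal singular value must then be unbounded.

\begin{theorem}\label{thm:smin}
For each $n\ge2$ there is an NN basis of $\Pn$ whose collocation matrix $A$ at the Chebyshev extrema satisfies $|\lambda|_{\min}(A)\ge\sigma_{\min}(A)\ge c$.
\end{theorem}
\begin{proof}
Again we may assume that $n\ge7$. We build the matrix $T$ of Lemma \ref{lem:double} one level at a time. For $0\le l\le L$, we define three square matrices with rows and columns indexed by $\D_l$. The first one is given by
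\[
(B_l)_{KJ}=5\,(3/2)^l\max_{k\in K}e_{kJ}\quad\text{if }J\in\D_l',\qquad(B_l)_{KJ}=0\quad\text{otherwise}.
\]
By Lemma \ref{lem:haar} (iii) and $|K|<4^{l+1}$,
\[
(B_l)_{KJ}\le C(l+1)(3/4)^l\,(1+4^{-l}|\min K-\min J|)^{-2}.
\]
So the row sums and the column sums of $B_l$ are at most $C$, uniformly in $l$. The second matrix is $\Delta_l=\mathrm{diag}(B_l\one)$. The third one, $S_l$, is block diagonal for $l<L$, with one matrix of Lemma \ref{lem:small} on the children of each $I\in\D_{l+1}$; we put $S_L=(1)$. Only the sizes $4,\ldots,15$ occur, and so $\|S_l\|_2\le C$ and $\|S_l^{-1}\|_2\le C$. Let
\[
T_l=(\Id-\alpha\Delta_l)S_l+\alpha B_l .
\]
Since $\|T_l-S_l\|_2\le C\alpha$, we can fix an absolute constant $0<\alpha\le1$ such that every $T_l$ is stochastic and nonsingular and
\begin{equation}\label{eq:Tl}
T_l\ge\tfrac89S_l+\alpha B_l,\qquad\|T_l^{-1}-S_l^{-1}\|_2\le\tfrac18 .
\end{equation}

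Starting with $g^{(0)}=(g_0,\ldots,g_{m-1})$, we define row vectors $g^{(l)}=(g_K^{(l)})_{K\in\D_l}$ of nonnegative polynomials and the functions $w_J$ by the following rule. The entry of $g^{(l)}T_l$ with index $J\in\D_l'$ is $w_J$. For $l<L$, the entry whose index is the first child of $I\in\D_{l+1}$ is $g_I^{(l+1)}$. Then $w_J=\sum_kT_{kJ}g_k$, where $T$ is a product of nonsingular stochastic matrices, namely the $T_l$ bordered with identity blocks.

Let $X_K=\bigcup_{k\in K}X_k$. If $K$ is a child of $I$, then \eqref{eq:Tl} and Lemma \ref{lem:small} give $g_I^{(l+1)}\ge\frac89\cdot\frac34\,g_K^{(l)}=\frac23\,g_K^{(l)}$. By \eqref{eq:g} and induction, $g_K^{(l)}\ge\frac15(2/3)^l$ on $X_K$. So, for $J\in\D_l'$ and every $K\in\D_l$,
\[
w_J\ge\alpha(B_l)_{KJ}\,g_K^{(l)}\ge\alpha\max_{k\in K}e_{kJ}\ge\alpha|\psi_J|\quad\text{on }X_K .
\]
This proves \eqref{eq:dom}.

It remains to bound $T^{-1}$. Given $x^{(0)}\in\mathbb R^m$, we split $T_l^{-1}x^{(l)}$ recursively into the part $d^{(l)}$ indexed by $\D_l'$ and, for $l<L$, the part $x^{(l+1)}$ indexed by the first children. Then $g^{(0)}x^{(0)}=\sum_l\sum_{J\in\D_l'}d_J^{(l)}w_J$, that is, $T^{-1}x^{(0)}$ consists of the vectors $d^{(0)},\ldots,d^{(L)}$. The rows of $S_l^{-1}$ indexed by first children have disjoint supports and norms at most $3/4$. Hence, by \eqref{eq:Tl},
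\[
\|x^{(l+1)}\|_2\le\tfrac78\|x^{(l)}\|_2,\qquad\|d^{(l)}\|_2\le C\|x^{(l)}\|_2\le C\,(7/8)^l\|x^{(0)}\|_2 .
\]
Thus $\|T^{-1}\|_2\le C$, and the theorem follows from Lemma \ref{lem:double} and \eqref{eq:stoch}.
\end{proof}

The third construction uses the translates of a single kernel. It shows that, to first order, an NN basis can have $\kappa_\infty$ as small as the least Lebesgue constant.

\begin{theorem}\label{thm:kinf}
For each $n\ge2$ there is an NN basis of $\Pn$ whose collocation matrix $A$ at the Chebyshev extrema satisfies $\kappa_\infty(A)\le(2/\pi)\log n+C\sqrt{\log n}$.
\end{theorem}
\begin{proof}
Let $\eta=\sqrt{\log n}$, and define
\[
\Phi=D+\eta F_n+\sum_{M=1}^n\gamma_MF_M,\qquad\gamma_M=\frac2{\pi M}+\frac4n+\delta_{M1}.
\]
We first check that $\Phi\ge0$. This is clear on $[0,\pi/n]$, where $D\ge0$. If $\pi/n\le\theta\le\pi$ and $x=\theta/2$, then $\sin x\ge1/n$ and
\[
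\sum_{M=1}^n\sin^2Mx=\frac{2n+1}4-\frac{\sin(2n+1)x}{4\sin x}\ge\frac n4,\qquad
\sum_{M=1}^n\frac{\sin^2Mx}{M^2}\ge\frac{x(\pi-x)}2-\frac1n .
\]
The second inequality holds because the complete series has the sum $x(\pi-x)/2$. Using also $F_1=1$ and $x/\sin x\le\pi/2$, we obtain
\[
\sum_{M=1}^n\gamma_MF_M(\theta)\ge1+\frac1{\sin^2x}\Big(x-\frac{x^2}\pi-\frac2{\pi n}+\frac1n\Big)\ge\frac x{\sin^2x}\ge|D(\theta)| .
\]

We have $\Phi=2\sum_{k=0}^n\varepsilon_k\mu_k\cos k\theta$, where
\[
\mu_k=1+\eta\Big(1-\frac kn\Big)+\sum_{M=1}^n\gamma_M\Big(1-\frac kM\Big)_+ .
\]
This sequence decreases from $\mu_0=(2/\pi)\log n+\eta+O(1)$ to $\mu_n=1$. The nonnegative polynomials
\begin{equation}\label{eq:transl}
u_j(\theta)=\frac{\varepsilon_j}{2n\mu_0}\big(\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)\big),\qquad j=0,\ldots,n,
\end{equation}
satisfy, by discrete orthogonality,
\begin{equation}\label{eq:eig}
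\sum_{j=0}^n\cos(k\theta_j)\,u_j(\theta)=\frac{\mu_k}{\mu_0}\cos k\theta,\qquad k=0,\ldots,n .
\end{equation}
So they form an NN basis. Let $s_k=1/\mu_k$. By \eqref{eq:eig}, $A^{-1}$ is the restriction of $\mu_0Z(s)$ to the even vectors, and therefore $\kappa_\infty(A)\le\mu_0\|Z(s)\|_\infty$.

Put $d_k=\mu_{k-1}-\mu_k>0$. For $1\le k<n$ we have $d_k-d_{k+1}=\gamma_k/k$, and so
\[
s_{k+1}-2s_k+s_{k-1}=\frac{d_{k+1}}{\mu_k\mu_{k+1}}-\frac{d_k}{\mu_{k-1}\mu_k}\ge\frac{d_{k+1}-d_k}{\mu_{k-1}\mu_k}\ge-\frac{\gamma_k}{k\mu_k^2}.
\]
Let $s_k'=\sum_{M=1}^{n-1}\gamma_M\mu_M^{-2}(1-k/M)_+$. Then $s'$ and $s+s'$ are nonnegative and convex, and $s_n'=0$. Applying Lemma \ref{lem:convex} to both sequences, we get
\begin{equation}\label{eq:kinf}
\kappa_\infty(A)\le\mu_0(s_0+s_n+2s_0')=1+\mu_0(1+2s_0').
\end{equation}

We now estimate $s_0'=\sum_{M<n}\gamma_M\mu_M^{-2}$. For $M\le n/2$ we have $\gamma_M\le4/M$ and
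\[
\mu_M\ge1+\frac\eta2+\frac12\sum_{j=M+1}^n\Big(\frac1j-\frac M{j^2}\Big)\ge\frac{\eta+\log(n/M)}2 .
\]
Grouping these $M$ into the ranges $2^{-i-1}n<M\le2^{-i}n$, we see that they contribute at most $C\sum_{i\ge1}(\eta+i\log2)^{-2}\le C/\eta$. For $n/2<M<n$ we have $\gamma_M\le6/n$ and $\mu_M\ge1+\eta(1-M/n)$. These terms contribute at most $6\int_0^\infty(1+\eta x)^{-2}\,dx=6/\eta$. Hence $s_0'\le C/\eta$, and \eqref{eq:kinf} gives the theorem.
\end{proof}

Putting together the previous theorems, we obtain the three rates announced in the introduction.

\begin{corollary}\label{cor:main}
Let $n\ge2$, and let $A$ range over the collocation matrices of all NN bases of $\Pn$ at all sequences of $n+1$ distinct nodes of $[-1,1]$. Then:
\begin{itemize}
\item[(i)] $c\le\sup\sigma_{\min}(A)\le\sup|\lambda|_{\min}(A)\le1$.
\item[(ii)] $c\sqrt{\log n}\le\inf\kappa_2(A)\le C\sqrt{\log n}$.
\item[(iii)] $(2/\pi)\log n-C\le\inf\kappa_\infty(A)\le(2/\pi)\log n+C\sqrt{\log n}$.
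\end{itemize}
\end{corollary}
\begin{proof}
In view of \eqref{eq:stoch} and Theorems \ref{thm:lower}--\ref{thm:kinf}, only the lower bound in (iii) remains. The interpolant of the data $y$ has the coefficients $A^{-1}y$, and its values are convex combinations of them. So the Lebesgue constant of the nodes is at most $\|A^{-1}\|_\infty=\kappa_\infty(A)$, and Theorem \ref{thm:class} (iv) applies.
\end{proof}

The result for $\kappa_2$ also has a version without nodes.

\begin{corollary}\label{cor:gram}
For $n\ge2$, let $H$ range over the Gram matrices of the NN bases of $\Pn$ with respect to the weight $(1-t^2)^{-1/2}$. Then $\inf\kappa_2(H)\asymp\log n$.
\end{corollary}
\begin{proof}
By Gaussian quadrature, $H=\pi(n+1)^{-1}A^TA$, where $A$ is the collocation matrix at the zeros of the Chebyshev polynomial of degree $n+1$. So the lower bound follows from Theorem \ref{thm:lower}. The upper bound follows from Theorem \ref{thm:k2} and \eqref{eq:disc}.
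\end{proof}

\section{Examples and further questions}\label{sec:ex}

Let us first compare Corollary \ref{cor:main} with the totally positive case. Let $M$ and $A$ be the collocation matrices of the Bernstein basis and of an NTP basis of $\Pn$ at the same increasing nodes. By Corollary 3.3 of \cite{dp}, $\sigma_{\min}(A)\le\sigma_{\min}(M)$ and $\kappa_\infty(A)\ge\kappa_\infty(M)$. The exponential ill conditioning of the Bernstein basis is classical (see \cite{ly}), and a simple bound is enough here. The absolute values of the leading coefficients in \eqref{eq:ber} add up to $1$. So the vector $d$ of Bernstein coefficients of the Chebyshev polynomial of degree $n$ satisfies $\|d\|_\infty\ge2^{n-1}$, whereas $\|Md\|_\infty\le1$. Together with \eqref{eq:stoch}, this gives the middle column of Table \ref{tab}.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & every NTP basis, all nodes & optimum over NN bases and nodes\\
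\hline
$\sigma_{\min}$ & $\le2^{1-n}\sqrt{n+1}$ & $\asymp1$\\
$\kappa_2$ & $\ge2^{n-1}/\sqrt{n+1}$ & $\asymp\sqrt{\log n}$\\
$\kappa_\infty$ & $\ge2^{n-1}$ & $(2/\pi)\log n+O(\sqrt{\log n})$\\
\hline
\end{tabular}
\caption{Collocation matrices of bases of $\Pn$ with and without total positivity}\label{tab}
\end{table}

The constants in Section \ref{sec:main} have not been optimized. The following elementary example (cf. the low degree bases in \cite{fg,fo}) shows that the improvement already starts with quadratic polynomials.

\begin{ex}
Consider the NN basis $\big((1-2t)^2/10,\ 4(1-t^2)/5,\ (1+2t)^2/10\big)$ of $\mathcal P_2$. At the nodes $-1,0,1$, its collocation matrix and that of the Bernstein basis are
\[
A=\frac1{10}\begin{pmatrix}9&0&1\\1&8&1\\1&0&9\end{pmatrix},\qquad
M=\frac14\begin{pmatrix}4&0&0\\1&2&1\\0&0&4\end{pmatrix}.
\]
Their minimal eigenvalues are $4/5$ and $1/2$, and $\kappa_\infty(A)=3/2$, whereas $\kappa_\infty(M)=3$. Since $\|A^{-1}\|_1=11/8$, we also have $\sigma_{\min}(A)\ge2/3>1/2\ge\sigma_{\min}(M)$.
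\end{ex}

The next remark explains why Theorems \ref{thm:k2} and \ref{thm:smin} do not use the simpler construction of Theorem \ref{thm:kinf}.

\begin{rem}
Consider any basis of the form \eqref{eq:transl}, where $\Phi$ is a nonnegative even trigonometric polynomial of degree at most $n$. Hardy's inequality states that $\sum_k|a_k|/(k+1)\le\pi\int|f|\,d\tau$ for $f=\sum_{k\ge0}a_kz^k$ (see Chapter 3 of \cite{du}). Applied to $e^{\ii n\theta}\Phi(\theta)$, it gives $\min_k|\mu_k|\le2\pi\mu_0/\log n$. By \eqref{eq:eig} and \eqref{eq:stoch}, the collocation matrix at the Chebyshev extrema satisfies
\[
\sigma_{\min}(A)\le\frac{2\pi}{\log n},\qquad\kappa_2(A)\ge\frac{\log n}{2\pi}.
\]
So, at these nodes, the translates of one kernel attain neither of the rates in Corollary \ref{cor:main} (i) and (ii).
\end{rem}

We finish with three questions that the present arguments leave open. The first one is whether a single sequence of NN bases and nodes attains the three rates of Corollary \ref{cor:main}. The second one is whether the matrices of Theorem \ref{thm:smin} can be chosen with positive eigenvalues, as happens in the totally positive case; our proof only controls their moduli. The third one is whether the term $C\sqrt{\log n}$ in Theorem \ref{thm:kinf} can be replaced by a constant.

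\end{document}
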